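# Optimal Trade-off Between Sensors and Modes for Local Identification of Generic Lumped-Mass Models on Triangular Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study when the lumped mass matrix and the sparse stiffness matrix of an undamped structure are both determined by $m$ modes measured at only some of the nodes. Let the mesh be a triangulated polygon with $n$ nodes, bounded degree and no chords, and let each node have a fixed number $d$ of degrees of freedom. For every $m$ between a constant and $dn$, we construct $O(n/m)$ sensor nodes such that any $m$ frequencies, with the mass-normalized mode shapes at these nodes, determine a generic model locally, up to the unavoidable change of coordinates at unmeasured nodes. The order $n/m$ is optimal, and local uniqueness cannot in general be replaced by global uniqueness. The proof combines a mesh decomposition, a weak coupling limit and the monodromy of the eigenvalues.

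**Key words:** model updating; incomplete mode shapes; sensor placement; generic identifiability; inverse eigenvalue problem

## 0 Introduction

A corrected finite element model can be trusted outside the tested frequency range only if the test data determine it. The modes of an undamped model with $n$ nodes and $d$ degrees of freedom per node satisfy

$$Kx_i=\lambda_iMx_i,\qquad x_i^{\mathrm T}Mx_i=1,\qquad i=1,\dots,dn. \tag{1}$$

A vibration test supplies only $m$ of these modes, and it records each of them only at a set $U$ of sensor nodes. There are about $m|U|$ data and about $n$ unknowns, so $m|U|$ must be at least of order $n$. The question is whether this order is also sufficient.

Kabe [1] corrected the stiffness matrix while keeping its connectivity. Yuan and Dai [2] and Dai and Wang [3] corrected both matrices under sparsity and semidefiniteness constraints. These methods compute a nearest model that fits the data. However, they need the mode shapes at every node, and they do not decide whether the fitted model is the true one. Missing components are usually supplied by expansion with the analytical model [4], which adds no measured information.

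Uniqueness from few nodes has mostly been studied with the whole spectrum given. For a chain, one end node suffices [5]. Duarte [6] constructed matrices on trees from spectral data at one node, and Monfared and Shader [7] extended the construction to connected graphs by a Jacobian argument. Burgarth and Maruyama [8] and van Waarde et al. [9] proved uniqueness, for couplings of known sign, when $U$ is a zero forcing set. Blåsten et al. [10] recovered even the graph under a two-points condition. These uniqueness theorems are global, but they use all the modes. Moreover, a zero forcing set is at least as large as the tree-width [11], which is $\sqrt n$ for a square grid. Hendrickx et al. [12] and Legat and Hendrickx [13] studied generic identifiability of directed networks. There each edge carries its own transfer function, and the number of modes plays no role.

The following terms are used. A *mesh* is a simple plane graph $G$ whose outer face is bounded by a cycle and whose other faces are triangles. A *chord* is an inner edge joining two nodes of the outer cycle. A triangulated sphere is a mesh without chords. A *model* on $G$ is a pair of real symmetric matrices with $d\times d$ blocks, where $M$ is block diagonal and positive definite, and $K_{vw}=0$ unless $v=w$ or $vw$ is an edge. No other relation among the entries is imposed. *Generic* means outside a proper algebraic subset. The subgraph induced by $X$ is $G[X]$. All degrees are at most $\Delta$, and the constants in $O(\cdot)$ depend only on $d$ and $\Delta$.

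The main result, Theorem 3, shows that the parameter count is sufficient up to a constant factor. If a mesh has $t$ chords and $C(d,\Delta)\le m\le dn/(t+1)$, then any $m$ mass-normalized modes at $O(n/m)$ suitably placed sensors determine a generic model locally, up to a change of coordinates at the unmeasured nodes. For bounded $t$, this covers the whole range from a bounded number of modes to a bounded number of sensors. We know of no earlier result that gives this trade-off.

The case where all modes are known is comparatively easy (Lemma 5). The difficulty is to identify all parts of the structure with the same few modes. We cut the mesh into pieces of size $O(m)$ and pass to a limit in which each sensor equation involves only $O(m)$ unknowns, while every unknown remains visible. One piece then acts as a shaker for the others.

Section 1 collects the tools. Section 2 places the sensors, and Section 3 proves identifiability. Section 4 gives three examples, and Section 5 concludes.

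## 1 Preliminaries

### 1.1 Reformulation of the problem

Here $G$ may be any connected graph with $n\ge2$ nodes. Let $\xi_i$ be the restriction of $x_i$ to $U$. Since its sign is arbitrary, the *data* of mode $i$ are $\lambda_i$ and $\xi_i\xi_i^{\mathrm T}$. A change of coordinates at an unmeasured node leaves all data unchanged. We therefore normalize the model by

$$M_{vv}=I,\qquad K_{vv}\ \text{diagonal}\qquad(v\notin U). \tag{2}$$

The normalized models $\theta$ form an open subset $\mathcal P(G,U)$ of a Euclidean space. The *parameters of a node set* $X$ are the free entries of $M_{vv}$, $K_{vv}$ and $K_{vw}$ with $v\in X$. There are at most $c_0|X|$ of them, where $c_0=(\Delta+2)d^2$. The symbol $\delta$ denotes the derivative in a direction $\delta\theta$.

A set of modes *identifies $\theta$ locally* if the spectrum is simple and the differential of their data is injective at $\theta$. The data map then has a Lipschitz inverse near $\theta$. In particular, no other nearby normalized model fits the data.

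Put $P(\lambda)=K-\lambda M$, and let $\bar U$ be the complement of $U$. The receptance and the dynamic stiffness at the sensors are

$$W(\lambda)=(P^{-1})_{UU}=\sum_{i=1}^{dn}\frac{\xi_i\xi_i^{\mathrm T}}{\lambda_i-\lambda},\qquad S(\lambda)=W^{-1}=P_{UU}-P_{U\bar U}P_{\bar U\bar U}^{-1}P_{\bar UU}. \tag{3}$$

Call two scalar coordinates adjacent if their nodes are adjacent. The coordinates of a connected set of at least two nodes then form a connected graph.

The first lemma shows that all modes carry the same amount of information. Emmrich [14] used Galois symmetry in a similar way for minors of eigenvector matrices.

**Lemma 1** Let $r(m)$ be the largest rank of the differential of the data of $m$ modes, over all models with simple spectrum and all choices of the modes.

(1) For generic $\theta$, every set of $m$ modes has rank $r(m)$.

(2) If $r(m)<r(dn)$, then $r(m+1)\ge r(m)+1$.

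**Proof** Allow complex parameters. Let $\mathcal X$ consist of the tuples $(\theta,\lambda_1,\dots,\lambda_{dn})$ in which $M$ is invertible and the $\lambda_i$ are distinct roots of $\det P$. It is an unramified covering of the complement of a hypersurface.

Start from $M=I$ and a diagonal $K$ with distinct entries $k_1,\dots,k_{dn}$. For adjacent coordinates $i,j$, let the entry $(i,j)$ of $K$ travel once around the branch point $\sqrt{-1}\,(k_i-k_j)/2$, avoiding the finitely many values that give a multiple eigenvalue. This exchanges the eigenvalues $i,j$ and fixes the others. These transpositions generate the symmetric group. Hence $\mathcal X$ is connected and, being smooth, irreducible.

The data are regular functions on $\mathcal X$, because
$$x_ix_i^{\mathrm T}=\operatorname{adj}P(\lambda_i)/\operatorname{tr}\big(M\operatorname{adj}P(\lambda_i)\big).$$
For each index set, the rank is therefore maximal outside a proper subvariety. By symmetry, the maximum depends only on the size of the set. These subvarieties project into a proper algebraic set, which cannot contain an open set of real models. This proves (1).

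If $r(m+1)=r(m)$, then at a generic point the differentials of every further mode lie in the span of those of the first $m$ modes. Thus $r(dn)=r(m)$. ∎

**Lemma 2** Let $A_0$ be diagonal with distinct entries $k_i$. Let the nonzero entries of $A_1$ lie on the edges of a spanning tree with root $o$, and let $(A_1)_{ij}=1$ whenever $i$ is the parent of $j$. For small $\varepsilon>0$, every eigenvector of $A_0+\varepsilon A_1$ has a nonzero entry at $o$.

**Proof** Scale the eigenvector for the eigenvalue $\lambda=k_i+O(\varepsilon)$ so that $x_i=1$. Iterating $x_j=\varepsilon(\lambda-k_j)^{-1}(A_1x)_j$ for $j\ne i$ gives
$$x_o=\varepsilon^{l}\Big(\prod_j(k_i-k_j)^{-1}+O(\varepsilon)\Big),$$
where $j$ runs over the $l$ indices other than $i$ on the path from $o$ to $i$. ∎

### 1.2 Plane graphs

We need two elementary facts about meshes.

**(F1)** If a mesh without chords has interior nodes, then they form a connected set adjacent to every boundary node. Indeed, every triangle has an interior node, and two triangles with a common edge share an interior node.

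**(F2)** If $Y$ is a connected set of interior nodes, then the union $H(Y)$ of the triangles meeting $Y$ is 3-connected. Indeed, the wheel around each node is 3-connected, and the wheels of adjacent nodes share at least three nodes.

The next lemma lists standard properties of Schnyder woods and their region vectors. They are due to Schnyder [15] for triangulations and to Felsner [16] for 3-connected graphs; see also [17, 18].

**Lemma 3** [15–18] Let $a_1,a_2,a_3$ lie on the outer cycle of a plane graph $H$. Assume that adding a new node adjacent to these three makes $H$ 3-connected. Then there are nonnegative integer functions $f_1,f_2,f_3$ on the nodes with constant sum, and a neighbor $\pi_c(v)$ of each $v\ne a_c$ $(c=1,2,3)$, such that:

(1) Every edge has the form $v\,\pi_c(v)$.

(2) For adjacent $v,w$, we have $w=\pi_c(v)$ if and only if $f_c(w)>f_c(v)$ and $f_{c'}(w)\le f_{c'}(v)$ for both $c'\ne c$.

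(3) The function $f_c$ vanishes exactly on the boundary path that joins the other two marked nodes and avoids $a_c$.

Give each edge the positive integer length $\ell(vw)=\max_c|f_c(w)-f_c(v)|$. Since the sum of the $f_c$ is constant,

$$f_c(w)-f_c(v)\le\ell(vw),\quad\text{with equality exactly when }w=\pi_c(v). \tag{4}$$

Iterating $\pi_c$ leads from any node to $a_c$. By (4), each segment of this *$c$-path* is the unique shortest route between its ends. Also, if $w=\pi_c(a_j)$, then $a_j=\pi_j(w)$. This follows from (2) and (3), since the third function is zero at $a_j$ and cannot decrease.

**Lemma 4** [19, Theorem 1] There is an absolute integer $\rho\ge1$ with the following property. For any node sets $X,X'$ in a graph, either there are two disjoint $X$–$X'$ paths with no edge between them, or some ball of radius $\rho$ meets every $X$–$X'$ path.

### 1.3 Walk expansion

Fix distinct positive integers $\kappa_{v,k}$ for $v\notin U$ and $1\le k\le d$. Let $\Gamma_{v,k}$ be the circle $|\lambda-\kappa_{v,k}|=1/2$. Let $\Omega$ be the convex open set of normalized models in which $|(K_{vv})_{kk}-\kappa_{v,k}|<1/4$ and all edge blocks have spectral norm below $1/(8n)$.

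By a *walk* between sensors we mean a sequence $\gamma=(u,v_1,\dots,v_l,u')$ of successively adjacent nodes, with $l\ge1$ and all $v_i\notin U$. For $\theta\in\Omega$ and $\lambda$ not inside any of the circles, the Neumann series gives

$$S_{uu'}=P_{uu'}+\sum_\gamma w_\gamma,\qquad w_\gamma=K_{uv_1}(\lambda-K_{v_1v_1})^{-1}K_{v_1v_2}\cdots(\lambda-K_{v_lv_l})^{-1}K_{v_lu'}. \tag{5}$$

Given positive integer edge lengths $\ell$, consider the models and directions

$$K_e=\varepsilon^{\ell(e)}I,\quad \delta K_e=\varepsilon^{\ell(e)}A_e,\quad K_{vv}=\operatorname{diag}(\kappa_{v,k}),\quad \delta K_{vv}=\operatorname{diag}(\alpha_{v,k})\quad(v\notin U), \tag{6}$$

where $A_{vw}=A_{wv}^{\mathrm T}$. Then $\delta w_\gamma=\varepsilon^{\ell(\gamma)}\delta\hat w_\gamma$, where the hat means $\varepsilon=1$.

Let $\mathcal W$ be a set of walks from $u$ to $u'$, and suppose that $\gamma$ is its unique shortest member through $v$. Walks avoiding $v$ have no pole inside $\Gamma_{v,k}$. Hence, for $j=0,1$,

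$$\lim_{\varepsilon\to0}\varepsilon^{-\ell(\gamma)}\oint_{\Gamma_{v,k}}\lambda^j\sum_{\gamma'\in\mathcal W}\delta w_{\gamma'}\,\mathrm d\lambda=\oint_{\Gamma_{v,k}}\lambda^j\,\delta\hat w_\gamma\,\mathrm d\lambda. \tag{7}$$

Both sides are linear forms in $(A,\alpha)$. If finitely many limit forms have no common nonzero solution, the same is true of the original forms for small $\varepsilon$.

**Lemma 5** Let $H$ be either a path whose sensors are its two ends, or a 3-connected plane graph whose sensors are three nodes of its outer cycle. For generic $\theta\in\mathcal P(H,U)$, the identity $\delta S\equiv0$ implies $\delta\theta=0$.

**Proof** After clearing denominators, the assertion is a rank condition on a matrix polynomial in $\theta$. It suffices to verify it at one point. The polynomial part of $\delta S$ gives $\delta P_{UU}=0$.

For a path, take $\ell=1$ and all subpaths from an inner node to an end. For a plane graph, take the lengths in (4) and the $c$-paths from unmeasured nodes, each stopped at its first sensor. In both cases the chosen paths are unique shortest routes, and their tails are also chosen. Every edge with an unmeasured end is the first edge of a chosen path.

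Take a chosen path $v,w,\dots,u$. Apply (7) to the walk that follows it from $u$ to $v$ and back. For this walk,
$$\hat w_\gamma=F(\lambda)(\lambda-K_{vv})^{-1}F(\lambda)^{\mathrm T},$$
where the product $F$ along the path is holomorphic and invertible near $\kappa_{v,k}$. The limit equations say that $\delta\hat w_\gamma$ has no pole there.

Put $\varphi=F(\kappa_{v,k})e_k\ne0$. The double pole has coefficient $\alpha_{v,k}\varphi\varphi^{\mathrm T}$, so all $\alpha_{v,k}$ vanish. The residue is then $\psi\varphi^{\mathrm T}+\varphi\psi^{\mathrm T}$ with $\psi=\delta F(\kappa_{v,k})e_k$, so $\psi=0$.

By induction on the number of edges of the path, $A_e=0$ on all its edges other than $vw$. Hence $\delta F=FA_{wv}$, and $A_{wv}e_k=0$ for every $k$. The limit equations thus force $(A,\alpha)=0$. ∎

## 2 Sensor Placement

Let $\Sigma$ be a node set of a mesh $G$ that contains the outer cycle and induces a 2-connected graph. The components of $G-\Sigma$ are called *panels*. By (F1), each panel $D$ is the whole interior of a face of $G[\Sigma]$. It is adjacent to every node of the cycle $B(D)$ bounding that face, and $H(D)$ is a mesh without chords.

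We call $(\Sigma,U)$ a *skeleton* if $|U\cap\Sigma|\ge3$ and the following conditions hold.

**(S1)** Each component of $G[\Sigma\setminus U]$ is a *beam* or a *core*. A beam consists of nodes of degree 2 in $G[\Sigma]$. A core consists of interior nodes whose neighbors all lie in $\Sigma$.

**(S2)** Each panel $D$ contains exactly one sensor $a_3$. It forms a triangular face with an edge $a_1a_2$ of $B(D)$, and $a_1,a_2$ are also sensors.

By 2-connectivity, a beam is a path between two distinct sensors. A beam adjacent to $D$ lies on $B(D)$, together with these two sensors.

We need a skeleton with small pieces and few sensors. It resembles Frederickson's division of a planar graph [20]. However, the number of separating nodes is unrestricted here, and only their junctions are counted. The next lemma performs one cut.

**Lemma 6** There are constants $C_1,C_2\ge1$, depending only on $\Delta$, with the following property. Let $h\ge1$ be an integer. Let $H$ be a mesh without chords, with boundary $B$ and interior $D$, where $|D|\ge5\Delta h$. Then there are node sets $Z\supset B$ and $Y\subset Z\setminus B$, with $|Y|\le h$, such that:

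(1) $H[Z]$ is 2-connected.

(2) All neighbors of $Y$ lie in $Z$, and all but $C_1$ nodes of $Z\setminus Y$ have degree 2 in $H[Z]$.

(3) $H-Z$ has at most $\Delta C_1$ components, each with at most $|D|-h$ nodes.

(4) If $|D|\ge2(h+C_1)$, the largest component has at least $|D|/C_2$ nodes.

**Proof** Call a node of a set $Z$ *ordinary* if it has degree 2 and lies on a cycle in $H[Z]$. Steps 1–3 construct a connected $Z$ in which all but $O(1)$ nodes are ordinary or belong to $Y$. Step 4 makes it 2-connected.

*Step 1: a separator.* Root a spanning tree of $H[D]$. A minimal subtree of descendants with at least $h$ nodes has at most $\Delta h$ nodes. Cutting off such a subtree five times gives five disjoint connected sets of size at least $h$. Since $H$ has no $K_5$ minor, two of them, $R_1$ and $R_2$, are not adjacent.

Let $Q\subset D\setminus(R_1\cup R_2)$ be a minimal set separating them in $H[D]$. Let $R_i^+$ be the component of $H[D\setminus Q]$ containing $R_i$. Every node of $Q$ is adjacent to both $R_1^+$ and $R_2^+$. Since $H$ has no $K_{3,3}$ minor, at most two nodes of $Q$ are adjacent to $B$, and $H[Q]$ has maximum degree at most 2. If a node of $Q$ is not adjacent to $B$, the cycle of its neighbors meets both $R_1^+$ and $R_2^+$, and so contains two nodes of $Q$.

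If $H[Q]$ has no cycle, its components are therefore paths whose ends are adjacent to $B$. Take $Z=B\cup Q$ and $Y=\varnothing$. Every component of $H-Z$ misses $R_1$ or $R_2$, and so has at most $|D|-h$ nodes. In this case go to Step 4.

Otherwise a cycle of $H[Q]$ separates $R_1$ from $R_2$ in all of $H$, since there is no $K_5$ minor. By minimality, $Q$ is this cycle. We may assume that it separates $R_2$ from $B$.

*Step 2: necks between $B$ and $Q$.* Let $z_0,\dots,z_k$ be a shortest $B$–$Q$ path. Let $X_i$ be the ball of radius $2\rho$ around $z_i$, and put $X_{-1}=B$ and $X_{k+1}=Q$. Call $i\in\{0,\dots,k\}$ a *neck* if $X_i$ meets every $B$–$Q$ path. Let $i_1<\dots<i_L$ be the necks, and put $i_0=-1$ and $i_{L+1}=k+1$.

For consecutive terms $i<i'$ of this sequence, either $X_i$ meets $X_{i'}$, or two disjoint paths with no edge between them join these sets. This is clear if $i'=i+1$. Suppose that $i'\ge i+2$ and that there are no such paths. Lemma 4 gives a ball of radius $\rho$ meeting every $X_i$–$X_{i'}$ path. This ball meets every $B$–$Q$ path, and it contains some $z_j$ with $i<j<i'$. Then $j$ is a neck, a contradiction.

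If $L=0$, start with $Z=B\cup Q$ and $Y=\varnothing$. Suppose that $L\ge1$. For $1\le l\le L$, let $Y_l$ be the union of those components of $H-X_{i_1}-X_{i_l}$ that contain some $z_j$ with $i_1<j<i_l$.

For such a $z_j$, the path $z_j,\dots,z_k$ avoids $X_{i_1}$, and the path $z_0,\dots,z_j$ avoids $X_{i_l}$. Since both indices are necks, $Y_l$ avoids $B$ and $Q$. It lies on the same side of $Q$ as $B$, so it also avoids $R_2$.

We have $Y_1=\varnothing$. Take the largest $l$ with $|Y_l|\le h$, and start with
$$Y=Y_l,\qquad Z=B\cup(X_{i_1}\cup Y_l\cup X_{i_l})\cup X_{i_{l+1}}.$$
The three displayed parts are connected, all neighbors of $Y$ lie in $Z$, and all but $O(1)$ nodes of $Z\setminus Y$ are ordinary.

If $L=0$ or $l=L$, then $Q\subset Z$, and each component of $H-Z$ misses $R_1$ or $R_2$. If $l<L$, each component either lies in $Y_{l+1}$ and misses $R_2$, or misses $Y_{l+1}$, which has more than $h$ nodes. In all cases it has at most $|D|-h$ nodes. Enlarging $Z$ preserves this bound.

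*Step 3: connecting $Z$.* We link $B$ to $X_{i_1}$ and, if $L\ge1$, link $X_{i_l}$ to $X_{i_{l+1}}$. Nothing is needed if the two sets already lie in one component of $H[Z]$. Otherwise take the two paths supplied by Step 2.

For each of these paths separately, form the subgraph induced by its nodes together with $Z$, and contract each component of $H[Z]$ to a point. Choose a shortest path between the two components to be linked. Add the new nodes of both shortest paths to $Z$.

A point is adjacent to at most three nodes of a shortest path, and $H[Z]$ has at most three components. Hence at most 18 new nodes are adjacent to the old set $Z$. Every other new node has degree 2, and it lies on a cycle because the second path bypasses it. After at most two links, $Z$ is connected and all but $O(1)$ nodes of $Z\setminus Y$ are ordinary.

*Step 4: removing cut nodes.* Neither an ordinary node nor a node of $Y$ is a cut node of $H[Z]$. There are thus $O(1)$ cut nodes. Add all their neighbors in $H$ to $Z$. The neighbors of any node of a mesh form a connected set, so the former cut nodes no longer separate. No other node separates, because the old set remains connected without it and every added node is adjacent to a former cut node. This proves (1) and (2).

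Each component of $H-Z$ is bounded by a cycle of $H[Z]$ that avoids $Y$. Since $Z\ne B$, this cycle has a node of degree at least 3 in $H[Z]$. Such a node is adjacent to at most $\Delta$ components, which completes (3).

Finally, an interior node of degree 2 in $H[Z]$ has a neighbor outside $Z$. Therefore $|D|\le h+C_1+(1+\Delta)|D\setminus Z|$. This gives (4) with $C_2=2\Delta(1+\Delta)C_1$. ∎

**Theorem 1** Let $G$ be a mesh with $n$ nodes and $t$ chords. Let $h,q$ be positive integers with

$$\max\{5\Delta h,\ 2(h+C_1)\}\le q\le\frac{n-4t}{(\Delta+1)(t+1)}. \tag{8}$$

Then $G$ has a skeleton with $|U|=O(n/h+t+1)$ in which one panel $D_0$ satisfies $q\le|D_0|\le C_2q$, and all beams, cores and other panels have at most $5\Delta h$ nodes.

**Proof** Start with $\Sigma$ equal to the nodes of the outer cycle. Put sensors at three of them and at the ends of all chords. There are at most $t+1$ panels. A boundary node without an interior neighbor is either an end of a chord or has degree 2 with its neighbors joined by a chord. There are at most $4t$ such nodes. By (8), some panel has at least $q$ nodes.

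To *split* a panel $D$, apply Lemma 6 to $H(D)$, add $Z$ to $\Sigma$, and put sensors at the at most $C_1$ exceptional nodes in (2). The graph $G[\Sigma]$ remains 2-connected. Each unmeasured node of $\Sigma$ has degree 2 in it or belongs to one of the sets $Y$. A neighbor of $Y$ has degree at least 3 in $G[\Sigma]$, and sets $Y$ from different splits are not adjacent. Hence (S1) is preserved, and cores have at most $h$ nodes.

Begin with a panel of size at least $q$. While the current panel has more than $C_2q$ nodes, split it and pass to the largest piece. By Lemma 6(4), this ends at a panel $D_0$ of the required size. Then split the other panels until each has fewer than $5\Delta h$ nodes.

By Lemma 6(3), every split lowers $\sum_D\max\{|D|-h,0\}$ by at least $h$. So there are at most $n/h$ splits and $O(n/h+t+1)$ panels. At most $n/h$ further sensors cut the beams into pieces of at most $h$ nodes. Three further sensors per panel give (S2). ∎

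## 3 Identification from Incomplete Data

Fix a skeleton. Up to the end of Theorem 2, we work on a graph $G'$ that is either $G$ or $G$ with one panel deleted. During this part, $U$ denotes the sensors in $G'$, and $\Pi$ is the union of its panels.

Let $E_\eta$ be the diagonal matrix equal to 1 on $\Sigma$ and to $\eta$ on $\Pi$; the same symbol denotes its restriction to $U$. Let $P_\eta$ be obtained from $P$ by multiplying the blocks between $\Sigma$ and $\Pi$ by $\eta$. Given a direction $\delta P$, we vary $P_\eta$ in the direction $E_\eta^{-1}\delta P\,E_\eta^{-1}$. For $\eta>0$ this is a bijection of the admissible directions. Write $\delta W_\eta$ and $\delta S_\eta$ for the resulting variations, and define

$$L_\eta=E_\eta P_\eta E_\eta^{-1}=\begin{pmatrix}P_{\Sigma\Sigma}&K_{\Sigma\Pi}\\ \eta^2K_{\Pi\Sigma}&P_{\Pi\Pi}\end{pmatrix},$$

$$N_\eta=\big((L_\eta^{-1})_{UU}\big)^{-1},\qquad \Phi_\eta=\big(L_\eta^{-1}\,\delta P\,L_\eta^{-\mathrm T}\big)_{UU}.$$

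We have $S_\eta=E_\eta^{-1}N_\eta E_\eta$ and $\delta S_\eta=-S_\eta\,\delta W_\eta\,S_\eta^{\mathrm T}$. Therefore

$$E_\eta\,\delta W_\eta\,E_\eta=-\Phi_\eta,\qquad T_\eta:=E_\eta\,\delta S_\eta\,E_\eta=N_\eta\Phi_\eta N_\eta^{\mathrm T}. \tag{9}$$

The limits at $\eta=0$ are rational in $\lambda$. We denote them by $L,N,\Phi,T$.

The matrix $T$ can also be read from (5). A *run* of a walk is a maximal sequence of consecutive nodes in $\Pi$, where the ends of the walk count as nodes. The number of crossings between $\Sigma$ and $\Pi$, plus the number of ends in $\Pi$, is twice the number of runs. A walk with $j$ runs therefore contributes
$$\eta^{2j}\big(\delta_\Sigma w_\gamma+\eta^{-2}\delta_\Pi w_\gamma\big)$$
to $T_\eta$. Here $\delta_\Pi$ varies the parameters of the panels, and $\delta_\Sigma$ varies the remaining ones. For $\theta\in\Omega$ it follows that

$$T=\delta P_{UU}+\sum_Y\delta S^Y+\sum_D\delta_DS^D. \tag{10}$$

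In this formula $Y$ runs over beams and cores, and $S^Y$ sums the walks whose inner nodes lie in $Y$. The matrix $S^D$ sums the walks with exactly one run, which lies in the panel $D$. The operator $\delta_D$ varies only the parameters of $D$.

The limit discards all walks that enter the panels more than once. The next lemma shows that no parameter is lost.

**Lemma 7** For $\theta$ in a dense open subset of $\Omega$, the identity $T\equiv0$ implies $\delta\theta=0$.

**Proof** The polynomial part of (10) gives $\delta P_{UU}=0$.

*Panels.* Fix $D$, with $B=B(D)$ and with $a_1,a_2,a_3$ as in (S2). Let $H'$ be $H(D)$ without the edge $a_1a_2$. Adding to $H'$ a node adjacent to $a_1,a_2,a_3$ amounts to subdividing an edge of $H(D)$ and joining the new node to a third node. This preserves 3-connectivity, so (F2) allows us to apply Lemma 3 to $H'$.

The function $f_3$ vanishes exactly on $B$. Consequently, a 1-path or 2-path that reaches $B$ stays in $B$, while a 3-path lies in $D$ after its first node. All walks in $S^D$ lie in $H'$. We use (6) with the lengths (4) on $H'$, and impose three groups of equations.

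(a) Let $v\in D\setminus U$, and follow its $c$-path to the first sensor $u$. The walk from $u$ to $v$ and back has exactly one run. It is the unique shortest walk through $v$ in $S^D_{uu}$. Only the term $\delta_DS^D$ of (10) can have poles inside $\Gamma_{v,k}$, so we may apply (7) to $T_{uu}$. The operator $\delta_D$ does not vary the diagonal or edge blocks along $B$. The induction in Lemma 5 therefore gives $\alpha_{v,k}=0$ and $A_e=0$ for $e=v\,\pi_c(v)$, for all such $v$ and all $c,k$.

(b) Let $v\in B\setminus U$. Follow its 1-path to the first sensor $u$, and its 3-path to $a_3$. Together these form a walk with one run. It is the unique shortest walk from $u$ to $a_3$ through $v$. Since $a_3\in D$, we have $T_{ua_3}=\delta_DS^D_{ua_3}$.

The weight of this walk is $F_1(\lambda-K_{vv})^{-1}F_3^{\mathrm T}$, where $F_1$ and $F_3$ are the products along the two paths. Only $F_3$ varies, and by (a), $\delta F_3=F_3A_{\pi_3(v)v}$. The residues at $\kappa_{v,k}$ give $A_{\pi_3(v)v}e_k=0$ for every $k$.

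(c) Let $v\in B\cap U$ with $\pi_3(v)\ne a_3$. Its 3-path $\gamma$ is the unique shortest walk from $v$ to $a_3$. By (a), $\varepsilon^{-\ell(\gamma)}T_{va_3}(0)$ tends to $A_{v\pi_3(v)}$ times an invertible matrix. Thus $A_{v\pi_3(v)}=0$.

By Lemma 3(1) and the observation after (4), these cases cover every edge that meets $D$ and does not join two sensors. We have obtained finitely many linear forms that vanish when $T\equiv0$ and involve only the variations of the parameters of $D$. For small $\varepsilon$ they force these variations to vanish. The forms are real analytic on the connected set $\Omega$, so they do so on a dense open subset.

*Beams and cores.* Equation (10) now reads $\sum_Y\delta S^Y\equiv0$. Each summand is rational, vanishes at infinity, and has poles only inside the circles $\Gamma_{v,k}$ with $v\in Y$. Hence each $\delta S^Y$ vanishes.

It remains to show that, generically, $\delta S^Y\equiv0$ forces the variations of the parameters of $Y$ to vanish. For a beam this is Lemma 5. For a core, $H(Y)$ is 3-connected and its outer cycle avoids $Y$. Choose three nodes of this cycle, and a model on $H(Y)$ for which Lemma 5 holds with these three sensors. Vary only the parameters of $Y$, with $\delta S^Y\equiv0$. The Schur complement on the nodes outside $Y$ then has zero variation, and so does its further Schur complement on the three nodes. By Lemma 5 the variation is zero. Since $S^Y$ depends only on the parameters of $Y$, this proves the rank condition at one point, and hence generically.

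Intersecting the finitely many dense open sets completes the proof. ∎

We next show that one point of excitation and a number of frequencies proportional to the size of the pieces are enough.

**Theorem 2** Suppose that every beam, core and panel of $G'$ has at most $h'$ nodes. Let $b\in\mathbb R^{d|U|}$ be a coordinate vector at a sensor in $\Sigma$, and put $p=c_0(1+2\Delta h')$. For generic $\theta\in\mathcal P(G',U)$ and generic real $\nu_1,\dots,\nu_p$,

$$\delta W(\nu_i)\,b=0\quad(i=1,\dots,p)\qquad\Longrightarrow\qquad\delta\theta=0. \tag{11}$$

**Proof** This is a rank condition on a rational matrix, so one example suffices.

*Choice of $\theta$.* We claim that, generically, $L$ has simple eigenvalues and each right eigenvector is nonzero at the coordinate $b$. The first property is the nonvanishing of a discriminant, and the second is Kalman's rank condition for observability. Again one example suffices.

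Take a spanning tree of the coordinates of $\Sigma$, rooted at $b$, and extend it to a spanning tree of all coordinates. Let $M=I$. Give $K$ distinct diagonal entries and the entry $\varepsilon$ on the tree edges. No parent in $\Pi$ has a child in $\Sigma$, so Lemma 2 applies to $L(0)$. This proves the claim. Fix $\theta$ satisfying both the claim and Lemma 7.

*From $p$ frequencies to all frequencies.* By (10), the rows of $T$ at a sensor $u$ involve only the variations of the parameters of the following sets:

- the node $u$;
- at most $\Delta$ beams and cores adjacent to $u$;
- at most $\Delta$ panels that contain $u$ or are adjacent to it.

Here we used that a panel adjacent to a beam is adjacent to both its end sensors. Thus each entry of

$$\Psi(\lambda)=T(\lambda)N(\lambda)^{-\mathrm T}b=N(\lambda)\Phi(\lambda)b \tag{12}$$

is a linear form in at most $p$ fixed coordinates of $\delta\theta$, with coefficients rational in $\lambda$. As $\lambda$ varies, these forms span a space of dimension at most $p$. Their values at $p$ generic points span the same space. So for generic $\nu_1,\dots,\nu_p$, the equations $\Phi(\nu_i)b=0$ imply $\Phi(\lambda)b\equiv0$.

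*From one column to all columns.* At an eigenvalue $\mu$ of $L$, the residue of $L^{-1}$ has rank one. Let $x$ be the restriction to $U$ of the right eigenvector. The principal part of $\Phi$ at $\mu$ has the form
$$\frac{\alpha\,xx^{\mathrm T}}{(\lambda-\mu)^2}+\frac{xz^{\mathrm T}+zx^{\mathrm T}}{\lambda-\mu}$$
for some scalar $\alpha$ and vector $z$. Since $b^{\mathrm T}x\ne0$, the identity $\Phi b\equiv0$ gives $\alpha=0$ and $x(z^{\mathrm T}b)+z(x^{\mathrm T}b)=0$. Multiplying the last equation by $b^{\mathrm T}$ gives $z^{\mathrm T}b=0$, and then $z=0$.

Thus $\Phi$ has no poles. It vanishes at infinity, so $\Phi\equiv0$. By (9) we get $T\equiv0$, and Lemma 7 gives $\delta\theta=0$.

The map $\delta\theta\mapsto(\Phi(\nu_i)b)_{i\le p}$ is therefore injective. It remains injective with $\Phi_\eta$ in place of $\Phi$ for small $\eta>0$. Since $E_\eta b=b$, equation (9) proves (11) at the model $P_\eta$. ∎

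**Theorem 3** For all $d$ and $\Delta$ there is a constant $C$ with the following property. Let $G$ be a mesh with $n$ nodes, maximum degree at most $\Delta$ and $t$ chords. Let $m$ be an integer with
$$C\le m\le\frac{dn}{t+1}.$$
Then there is a sensor set $U$ with $|U|\le Cn/m$ such that, for generic $\theta\in\mathcal P(G,U)$, every set of $m$ mass-normalized modes identifies $\theta$ locally. In particular, the lowest $m$ modes do so. Conversely, every sensor set with this property satisfies $|U|\ge dn/(2m)$.

**Proof** *Choice of the sensors.* For a large constant $C'\ge8d$ and $m\ge C'$, put
$$h=\lfloor m/C'\rfloor,\qquad p=c_0(1+10\Delta^2h),\qquad q=\max\{p,\ \lceil 2(h+C_1)\rceil\}.$$
Since $q=O(h)$, we can fix $C'$ so that

$$q\le\frac{m}{2d(\Delta+1)},\qquad (d+c_0)C_2q\le m. \tag{13}$$

We have $t\le dn/m\le n/8$ and $n/(t+1)\ge m/d$. Hence (8) holds. Theorem 1 gives a skeleton with $|U|=O(n/m)$ and a distinguished panel $D_0$. Write $\mathcal P=\mathcal P(G,U)$.

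*All modes.* Apply Theorem 2 with $G'=G$ and $h'=n$. By (3), zero variation of the data of all modes implies $\delta W\equiv0$. Therefore

$$r(dn)=\dim\mathcal P. \tag{14}$$

*The panel $D_0$ as a shaker.* Now let $G'=G-D_0$, and mark its quantities by a prime. Let $b$ be a coordinate vector at a sensor on $B(D_0)$. Apply Theorem 2 with $h'=5\Delta h$. Since $m_0:=d|D_0|\ge p$, we can choose a model $\theta'$ and distinct real $\nu_1,\dots,\nu_{m_0}$ such that:

- $\theta'$ has simple spectrum, and no $\nu_i$ belongs to it;
- $b^{\mathrm T}W'(\nu_i)b\ne0$ for every $i$;
- the map $\delta\theta'\mapsto(\delta W'(\nu_i)b)_{i\le m_0}$ is injective.

Choose a coordinate $o$ of $D_0$ adjacent to $b$. Let $A_1$ be the adjacency matrix of a spanning tree of the coordinates of $D_0$, rooted at $o$. Give $D_0$ the mass matrix $I$ and the stiffness matrix $K_0=\operatorname{diag}(\nu_i)+\varepsilon A_1$. Couple it to $\theta'$ by the single entry $\varepsilon$ between $o$ and $b$.

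For small $\varepsilon>0$, this normalized model on $G$ has simple spectrum, and $m_0$ of its eigenvalues satisfy $\lambda_i\to\nu_i$. For one of these modes, let $y$ be its part on $D_0$ and $\xi$ its part on the sensors of $G'$. Equation (1) gives

$$(K_0-\lambda_i)y=-\varepsilon(b^{\mathrm T}\xi)e_o,\qquad \xi=-\varepsilon y_oW'(\lambda_i)b. \tag{15}$$

If $y_o=0$, the mode vanishes on $G'$, and $y$ is an eigenvector of $K_0$ that contradicts Lemma 2. Hence $y_o\ne0$, and then $b^{\mathrm T}\xi\ne0$.

Consider a direction that fixes the parameters of $D_0$ and gives zero variation of the data of these $m_0$ modes. Then $\delta\lambda_i=0$ and $\delta\xi=0$. The first equation of (15) yields $(K_0-\lambda_i)\delta y=0$. Multiplying by $y^{\mathrm T}$ and using (15) again gives $(b^{\mathrm T}\xi)\,\delta y_o=0$, so $\delta y_o=0$. The second equation now yields $\delta W'(\lambda_i)b=0$. For small $\varepsilon$, these equations force $\delta\theta'=0$. We have shown that

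$$r(m_0)\ge\dim\mathcal P-c_0|D_0|. \tag{16}$$

*The remaining parameters.* By (14) and Lemma 1(2), each further mode raises the rank until it reaches $\dim\mathcal P$. By (13), $m_0+c_0|D_0|\le m$. Thus (16) gives $r(m)=\dim\mathcal P$. Lemma 1(1) proves the first assertion, with $C$ the larger of $C'$ and the constant in $|U|=O(n/m)$.

*Lower bound.* A mesh has at least $2n-3\ge n$ edges, so $\dim\mathcal P\ge d^2n+dn$. The data of $m$ modes have rank at most $m(1+d|U|)$. Since $m\le dn$, full rank requires $U\ne\varnothing$. It then requires $2md|U|\ge d^2n$. ∎

**Remark 1** The weakly coupled models in the proofs only show that certain minors do not vanish identically. Theorem 3 itself assumes no weak coupling. It holds for almost every model, and in particular for almost every model with positive definite $K$. The sensor set depends only on $G$, $d$, $\Delta$ and $m$.

## 4 Examples

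**Example 1** Take a $k\times k$ grid of nodes and divide the squares by parallel diagonals. Then $n=k^2$, $\Delta=6$ and $t=2$. The zero forcing criterion [8, 9] requires at least $\sqrt n$ sensors and uses all modes. For generic local identification and large $n$, Theorem 3 needs only $\sqrt n$ modes with $O(\sqrt n)$ sensors. With $\lceil n^{2/3}\rceil$ modes it needs $O(n^{1/3})$ sensors.

**Example 2** For a spring-mass system with known supports, the ambiguity behind (2) disappears. Let $d=1$, and let
$$M=\operatorname{diag}(\mu_v),\qquad K=\sum_{vw}k_{vw}(e_v-e_w)(e_v-e_w)^{\mathrm T}+\operatorname{diag}(g_v).$$
The masses $\mu_v>0$ and springs $k_{vw}>0$ are unknown, and the ground springs $g_v\ge0$ are known. We claim that, for almost all $(\mu,k)$, the data of Theorem 3 determine all masses and springs locally.

Let $\mathcal N$ be the set of unnormalized models whose normalization is exceptional in Theorem 3. It has measure zero. It is invariant under
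$$(M,K)\mapsto\big(RMR,\ R(K+\sigma M)R\big),$$
where $R$ is positive diagonal and $\sigma$ is real, because these maps only shift and rescale the data.

This pair, as a function of $(\mu,k,R,\sigma)$, is a submersion. It suffices to check this at $R=I$ and $\sigma=0$. Varying $(\mu,k)$ gives every $\delta M$ and every admissible $\delta K$ with zero row sums. Taking $\delta R=\operatorname{diag}(z)$ and varying $\sigma$ changes the row sums by
$$(K+\operatorname{diag}g)z+\delta\sigma\,M\mathbf 1.$$
This vector is arbitrary, since $K+\operatorname{diag}g$ is either positive definite or has its kernel spanned by $\mathbf 1$.

The preimage of $\mathcal N$ therefore has measure zero. By invariance and Fubini's theorem, almost every $(\mu,k)$ gives a model outside $\mathcal N$. At such a model, a variation invisible in the data is a rescaling with $z|_U=0$. A variation of $(\mu,k)$ preserves the row sums, so $(K+\operatorname{diag}g)z=0$. Hence $z$ is constant, and so it is zero.

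**Example 3** Local uniqueness cannot be replaced by global uniqueness in Theorem 3. Let $d=1$ and start from any mesh of bounded degree without chords. In every triangle $abc$, insert three mutually adjacent nodes, joined respectively to $\{a,b\}$, $\{b,c\}$ and $\{c,a\}$. The new mesh has bounded degree and no chords. If it has $n$ nodes, it contains at least $(n-2)/4$ inserted triples.

With fewer sensors than this, some triple is unmeasured. Its couplings to $a,b,c$ are
$$k_a=(\alpha,0,\alpha')^{\mathrm T},\qquad k_b=(\beta,\beta',0)^{\mathrm T},\qquad k_c=(0,\gamma,\gamma')^{\mathrm T}.$$
Define
$$\tau=\frac{\alpha\beta'\gamma'-\alpha'\beta\gamma}{\alpha'\beta'\gamma\gamma'+\alpha\beta(\gamma^2+\gamma'^2)},$$
$$q_1=(1,\tau\gamma',-\tau\gamma)^{\mathrm T},\qquad q_2=q_1\times k_a,\qquad q_3=q_1\times q_2.$$
These vectors are orthogonal, and direct substitution gives $q_1\perp k_c$, $q_2\perp k_a$ and $q_3\perp k_b$.

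Passing to the corresponding orthonormal basis on the triple preserves the mass matrix, the sparsity pattern, definiteness and the data of all modes. Generically $\tau\ne0$ and $k_a,k_b,k_c$ are independent, so the new model differs from the old one by more than signs. Global uniqueness on these meshes thus needs at least $(n-2)/4$ sensors, however many modes are measured.

## 5 Conclusions

For generic lumped-mass models on triangulated polygons of bounded degree without chords, the number of sensors needed for local identification from $m$ mass-normalized modes has order exactly $n/m$, once $m$ exceeds a constant. Modes and sensors can therefore be exchanged at the rate predicted by counting parameters.

The result concerns exact data and sensors placed as in Section 2. It gives no bound on the condition number. It also does not cover consistent mass matrices, solid meshes, or element formulations that impose further relations on the blocks of $K$, apart from Example 2.
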